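# Large Separable Capacity Games with Private Gaussian Errors: Typically at Most One Player Pays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Nash equilibria of a game with a shared capacity constraint usually form a continuum, which can be explored through Rosen's scaling factors. We ask what remains of this continuum when each of the $N$ players holds a private copy of the constraint, with independent relative errors on her rivals' coefficients. For arbitrary utilities and errors with symmetric densities, a normalized equilibrium with a positive price exists with probability at most $2^{1-N}$.

For separable concave utilities with unique positive demands, and identically distributed Gaussian errors, we determine the equilibrium set. With probability $1-O(\sqrt{\log N/N})$, for all capacities and all positive error sizes at once, there is at most one equilibrium allocation. A single player bears any curtailment, and no equilibrium exists if she cannot absorb it. The probability bound is uniform in the demands, and its order is optimal. Letting players with an empty feasibility set exit restores existence. With the same probability, however, an equilibrium with $q$ exits has at most $8q+1$ other curtailed players.

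## 1 Introduction

### 1.1 Context of the Problem

When agents share a congested resource, equilibrium conditions do not decide who gives way. The normalized Nash equilibrium (NNE) of Rosen [2] settles this by fixing the ratios of the agents' shadow prices. Equal prices give the variational equilibrium (VE) [3].

Le Cadre, Mou and Höschle [1] use these ratios as a coordination instrument: a principal tunes a vector $r$ of scaling factors to select an efficient or fair generalized Nash equilibrium (GNE). They also let each agent hold a private version of the coupling constraint, in which her own coefficient is exact and her rivals' coefficients are biased.

Combining these two features raises a question. **Which equilibria are still available to the principal once the players' copies of the constraint differ, however slightly?**

### 1.2 Related Work Review

The parametrization of the GNE set is studied in [4], and the selection of a fair point in it in [5]. Both rely on a constraint that is identical for all players. The uncertain constraints of [9] are also common to all players. Generic local uniqueness of NNEs is proved in [7], and the local stability of KKT solutions is analyzed in [8].

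The closest structural result is due to Dorsch, Jongen and Shikhman [6]. Generically, the Fritz John points and their multipliers form a manifold whose dimension is $N-1$ times the number of active shared constraints. One therefore expects isolated equilibria when the constraints are private. This dimension count does not say how many there are, where they lie, or whether any exist. For biased copies of one constraint, [1, Theorem 2] states a bound on the deviation of an algorithm's output, but does not describe the equilibrium set. We know of no earlier description of that set under independent errors.

Our tools come from geometric probability. We use Wendel's sign-symmetry theorem [10], whose underlying argument has also been applied to feasibility in random ecosystems [11]. We also use a first-moment computation of Kac–Rice type, related to the analysis of random games through Gaussian polytopes [14]. Such computations give exponentially many equilibria on average in random bimatrix games [12] and in strongly coupled random neural networks [13]. In our problem they lead to at most one.

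### 1.3 Contributions

We consider one linear capacity constraint and nonnegative loads, and obtain three results.

1. For arbitrary utilities and independent errors with symmetric densities, no choice of $r$ yields an NNE with a positive price, except with probability at most $2^{1-N}$ (Theorem 1).
2. For separable concave utilities with unique positive demands and i.i.d. Gaussian errors, we find all equilibrium allocations outside an event of probability $O(\sqrt{\log N/N})$ (Theorems 2 and 3). There is at most one, and it curtails at most one player. This is our main result. It needs no bound on the heterogeneity of the demands. The bound on the number of curtailed players extends to a class of aggregative games when the errors are small enough (Corollary 2).
3. The collapse is not a property of all small errors. In the separable model, suitably chosen errors select any positive equilibrium allocation in the limit (Proposition 2), and other errors create $2^N-1$ equilibrium allocations (Example 1).

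### 1.4 Organization of the Paper

Section 2 defines the game and the solution concepts. Section 3 reformulates the separable game in terms of loads and treats errors chosen by a principal. Section 4 gives the results for random errors and illustrates them on a peering link. Section 5 concludes. The probabilistic estimates are proved in the Appendix.

## 2 Problem Statement

Consider a set $\mathcal N$ of $N\ge2$ players. Player $n$ chooses $x_n\in X_n\subset\mathbb R^{m_n}$ and has utility $\Pi_n(x_n,x_{-n})$. She places the scalar *load* $z_n=A_nx_n$ on a resource of capacity $b>0$. We write $Z=\sum_nz_n$ and denote the unit vectors by $\mathbf e_n$.

Player $n$ knows $A_n$ but believes that the coefficient of rival $m$ is $(1+\varepsilon H_{nm})A_m$. Here $H$ is an $N\times N$ matrix with **zero diagonal**, and $\varepsilon\ge0$ is the error size. In the game $\mathcal G_\varepsilon$, she solves

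$$\max_{x_n\in X_n}\ \Pi_n(x_n,x_{-n})\qquad\text{s.t.}\qquad K_n(z):=Z+\varepsilon(Hz)_n-b\le0.\qquad(\lambda_n)\tag{1}$$

For $\varepsilon=0$, this is the usual game with the shared constraint $Z\le b$. The first assumption holds throughout.

**Assumption 1.** Each $X_n$ is nonempty, compact and convex, with $\min_{X_n}A_nx_n=0$.

### 2.1 Solution Concepts

**Definition 1 (GNE and NNE).** A GNE is a profile in which every player solves (1). It is an NNE for $r\in(0,\infty)^N$ if it has KKT multipliers $\lambda_n=\lambda/r_n$ for some price $\lambda\ge0$.

With private constraints, a player may believe that her rivals alone exceed the capacity. Her feasibility set is then empty. To show that our conclusions do not rest on declaring such profiles inadmissible, we also use a weaker concept.

**Definition 2 (Equilibrium with exit).** Every player with a nonempty feasibility set solves (1). Every other player *exits*, that is, chooses a strategy with zero load.

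An equilibrium with exit partitions the players into

$$R=\{n:K_n<0\},\qquad S=\{n:K_n=0\},\qquad E=\{n:K_n>0\}.\tag{2}$$

The players in $E$ exit, and those in $R$ pay no price. The GNEs are the equilibria with $E=\emptyset$.

### 2.2 Utilities and Information Structure

**Assumption 2 (Separability).** $\Pi_n(x)=U_n(x_n)+\Xi_n(x_{-n})$, where $U_n$ is continuous and concave. All maximizers of $U_n$ on $X_n$ have the same load $d_n>0$, called the *demand* of player $n$.

The deviation analysis in [1] uses this additive form with quadratic $U_n$. We call player $n$ *curtailed* if $z_n<d_n$.

**Assumption 3 (Symmetric errors).** The entries $H_{nm}$, $n\neq m$, are independent and have densities symmetric about zero.

**Assumption 4 (Gaussian errors).** The entries $H_{nm}$, $n\ne m$, are independent standard normal variables.

## 3 Reformulation in Terms of Loads

### 3.1 A Complementarity Problem

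**Proposition 1 (Equilibrium loads).** Under Assumption 2, $z$ is the load vector of an equilibrium with exit if and only if

$$0\le z\le d,\qquad K_n(z)<0\Rightarrow z_n=d_n,\qquad K_n(z)>0\Rightarrow z_n=0.\tag{3}$$

Such a vector exists and is nonzero. It is the load vector of a GNE if and only if $K_n(z)\le0$ for all $n$.

*Proof.* The function $s\mapsto\max\{U_n(x_n):x_n\in X_n,\ A_nx_n=s\}$ is concave, with unique maximizer $d_n$. Constraint (1) caps the load of player $n$ at $z_n-K_n(z)$, a quantity independent of $z_n$. She exits exactly when this cap is negative.

Her response load is therefore the projection of the cap on $[0,d_n]$. The fixed points of this continuous map are described by (3), and one exists by Brouwer's theorem. Finally, $K_n(0)=-b<0$ excludes $z=0$. ∎

If $\varepsilon=0$ and $b<\sum_nd_n$, the GNE loads thus fill the $(N-1)$-dimensional polytope $\{0\le z\le d,\ Z=b\}$.

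### 3.2 Errors Chosen by a Principal

**Proposition 2 (Selection through errors).** Under Assumption 2, let $0<z^*\le d$ and $\sum_nz_n^*=b<\sum_nd_n$. Set $H_{nm}=-1/(b-z_n^*)$ for $m\ne n$. For small $\varepsilon>0$, the game $\mathcal G_\varepsilon$ has a unique GNE load vector, and it tends to $z^*$ as $\varepsilon\to0$.

*Proof.* Put $\varepsilon_n=\varepsilon/(b-z_n^*)<1$, so that $K_n=(1-\varepsilon_n)Z+\varepsilon_nz_n-b$. Then (3) is the optimality condition for minimizing the strictly convex function

$$\frac{Z^2}{2}+\sum_n\frac{\varepsilon_nz_n^2/2-bz_n}{1-\varepsilon_n}$$

on the box $[0,d]$. Hence (3) has a unique solution. With $s=(Z-b)/\varepsilon$, it satisfies

$$z_n=\operatorname{proj}_{[0,d_n]}\big(Z-s(b-z_n^*)\big).$$

A large positive $s$ would give $z=0$, and a large negative $s$ would give $z=d$. Each contradicts the sign of $s$. So $s$ stays bounded, $Z\to b$, and every limit $\bar s$ of $s$ satisfies

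$$\sum_n\operatorname{proj}_{[0,d_n]}\big(b-\bar s(b-z_n^*)\big)=b.$$

The left side is below $b$ for $\bar s>1$ and above $b$ for $\bar s<1$. Therefore $\bar s=1$ and $z\to z^*$. Since $z^*>0$, nobody exits for small $\varepsilon$. ∎

These constraints tie each load to a residual capacity, as in Jaffe's flow control rule [15].

**Example 1 (Uniform overestimation).** Let $d=\mathbf 1$, $b=N-c$ with $0<c<1$, and $H_{nm}=1$ for $m\ne n$. Then $K_n=(1+\varepsilon)Z-\varepsilon z_n-b$. Curtail any $k\geq1$ players by $(c+\varepsilon(N-1))/(k+\varepsilon(k-1))$ each. For small $\varepsilon>0$, their constraints are tight and all others are slack. This gives $2^N-1$ distinct GNE load vectors.

## 4 Impact of Independent Errors on the Equilibrium Set

For $\varepsilon>0$, the sign of $K_n(z)$ is that of $(Hz)_n-t$, where $t=(b-Z)/\varepsilon$ is common to all players. The players who pay must therefore be exactly tied in their misjudgment of the total load.

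### 4.1 Arbitrary Utilities

**Theorem 1 (Loss of normalized equilibria).** Under Assumption 3, each of the following holds for all utilities, all $\varepsilon>0$ and all $b>0$ simultaneously.

(i) Outside an event of probability $2^{1-N}$, there is no NNE with a positive price, for any $r$.

(ii) Outside an event of probability at most $2^{1-0.06N}$, more than $N/10$ players have a slack constraint in every GNE.

*Proof.* See Appendix A.1. ∎

### 4.2 Separable Utilities

**Definition 3 (Realized partition).** A partition $(R,S,E)$ of $\mathcal N$, with empty parts allowed, is *realized* for $(H,d)$ if there are $t\in\mathbb R$ and a nonzero $z\in[0,d]$ such that

$$z_R=d_R,\quad z_E=0,\quad (Hz)_R\le t\mathbf 1,\quad (Hz)_S=t\mathbf 1,\quad (Hz)_E\ge t\mathbf 1.\tag{4}$$

We denote by $\Omega_d$ the event that no partition with $|S|\ge8|E|+2$ is realized.

Neither $\varepsilon$ nor $b$ appears in (4). Counting equations excludes no partition, and there are exponentially many to consider. The next estimate rests on the small solid angles under which the faces of the box $[0,d]$ are seen from the origin.

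**Theorem 2 (Few ties).** There is an absolute constant $C$ such that, under Assumption 4, for all $N\ge2$ and all $d\in(0,\infty)^N$,

$$\mathbb P(\Omega_d)\ge1-C\sqrt{\frac{\log N}{N}}.$$

*Proof.* See Appendices A.2 and A.3. The constant is large and has not been optimized. ∎

**Theorem 3 (One payer or no equilibrium).** Let Assumptions 2 and 4 hold. On $\Omega_d$, the vector $Hd$ has a unique largest coordinate, with index $n^*$. For every $\varepsilon>0$ and $b>0$, let $\Delta=K_{n^*}(d)$ be the excess demand perceived by this most pessimistic player. Then, on $\Omega_d$:

(i) If $\Delta\le d_{n^*}$, a GNE exists, and every GNE has load vector $d-\max(\Delta,0)\,\mathbf e_{n^*}$.

(ii) If $\Delta>d_{n^*}$, there is no GNE.

(iii) Every equilibrium with exit satisfies $|S|\le8|E|+1$.

*Proof.* By Proposition 1, an equilibrium with exit realizes its partition (2), with $t=(b-Z)/\varepsilon$. This proves (iii).

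Say that $n$ *leads at* $y\in[0,d_n]$ if coordinate $n$ of $H(d-y\mathbf e_n)$ is maximal. It is then the only maximal coordinate, because a tie would realize a partition with $|S|\ge2$ and $E=\emptyset$. In particular, $n^*$ is unique.

The set of $y$ at which $n$ leads is thus both closed and open in $[0,d_n]$. Looking at $y=0$, we see that $n^*$ leads at every $y$ and that no other player ever leads.

At a GNE, (iii) gives $|S|\le1$. If $S=\emptyset$, then $z=d$ and $\Delta<0$. If $S=\{n\}$, then $z=d-y\mathbf e_n$ and $n$ leads at $y$. Hence $n=n^*$, and $0=K_{n^*}(z)=\Delta-y$. This proves (ii) and the uniqueness in (i).

Conversely, suppose that $\Delta\le d_{n^*}$. At the vector in (i), we have $K_n\le K_{n^*}=\min(\Delta,0)$ for all $n$. It is a GNE load vector by Proposition 1. ∎

**Corollary 1 (Nonexistence and exclusion).** Let Assumptions 2 and 4 hold, and suppose that the true excess demand $c=\sum_nd_n-b$ exceeds $d_{\max}=\max_nd_n$. With probability at least $1-C\sqrt{\log N/N}-2^{-N}$:

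- $\mathcal G_\varepsilon$ has no GNE for any $\varepsilon>0$;
- for all sufficiently small $\varepsilon>0$, depending on $H$, every equilibrium with exit has at least $(c/d_{\max}-1)/9$ exits.

*Proof.* The coordinates of $Hd$ are independent centered normal variables, so their maximum is nonnegative with probability $1-2^{-N}$. In that case $\Delta\ge c>d_{\max}$, and Theorem 3(ii) applies on $\Omega_d$.

At an equilibrium with exit, some player has $K_n\le0$, so $Z\le b+O(\varepsilon)$. The integer $|S|+|E|$ is therefore at least $c/d_{\max}$ for small $\varepsilon$. It is at most $9|E|+1$ by Theorem 3(iii). ∎

**Proposition 3 (Optimality of the rate).** Let Assumptions 2 and 4 hold with $d=\mathbf 1$. There is $c_0>0$ such that, for large $N$, the conclusion of Theorem 3(i) fails for some $(\varepsilon,b)$ with probability at least $c_0\sqrt{\log N/N}$.

*Proof.* See Appendix A.4. ∎

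### 4.3 Aggregative Utilities

We now replace Assumption 2 with the following. Each player chooses her load $z_n\in[0,\bar z_n]$ directly. Her utility is concave and differentiable in $z_n$, with $\partial\Pi_n/\partial z_n=f_n(z_n,Z)$. The function $f_n$ is continuous on $[0,\bar z_n]\times\mathbb R_+$ and strictly decreasing in its first argument. Cournot competition with linear demand and smooth convex costs has this form.

Let $d_n(Z)$ be the unique solution of $s=\operatorname{proj}_{[0,\bar z_n]}(s+f_n(s,Z))$. It is continuous in $Z$.

**Corollary 2 (Aggregative games).** Let Assumption 4 hold. Fix $b$ such that $d(b)>0$ and $\sum_nd_n(Z)>Z$ for all $Z\in[0,b]$. On $\Omega_{d(b)}$, for all sufficiently small $\varepsilon>0$, depending on $H$:

- every equilibrium with exit satisfies $|S|\le8|E|+1$;
- no GNE exists if $\sum_nd_n(b)-b>\max_nd_n(b)$.

*Proof.* At an equilibrium with exit, the first-order conditions give $z\le d(Z)$, $z_R=d_R(Z)$ and $z_E=0$. Consider equilibria with $\varepsilon\to0$, a fixed partition, and $z\to z^0$ with total $Z^0$.

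If $Z^0>b$, everyone eventually exits, which is absurd. If $Z^0<b$, then $R=\mathcal N$ and $Z^0=\sum_nd_n(Z^0)$, contrary to the hypothesis. Hence $Z^0=b$.

If $S\ne\emptyset$, then $t=(Hz)_n$ for $n\in S$ converges, and the partition is realized for $(H,d(b))$. The first claim follows by compactness. For a sequence of GNEs it gives $|S|\le1$, so $b\ge\sum_nd_n(b)-\max_nd_n(b)$. This proves the second claim. ∎

### 4.4 Consequences for Coordination

**Problem 1. Providers sharing a peering link**

We keep only the peering constraint of the cellular game in [1] and consider $N\ge3$ identical providers. Each carries traffic $z_n\in[0,1]$ and earns $z_n(2-z_n)$, so $d=\mathbf 1$. The errors are Gaussian, and the statements about $\varepsilon>0$ hold with probability $1-O(\sqrt{\log N/N})$.

- *Light congestion, $b=N-1/2$.* The VE of $\mathcal G_0$ curtails everyone by $1/(2N)$, for a welfare loss of $1/(4N)$. As $\varepsilon\downarrow0$, the unique GNE takes half of one provider's traffic. The loss tends to $1/4$, which is $N$ times larger.
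- *Heavy congestion, $b=N/2$.* The VE of $\mathcal G_0$ serves half of every demand. No GNE exists for any $\varepsilon>0$. If exit is allowed and $\varepsilon$ is small, at least $(N-2)/18$ providers carry no traffic in every equilibrium.

**Remark 4.1.** Theorem 1 of [1] asserts that the parametrized Inexact-ADMM converges to a GNE of the game with private constraints, for every $r$. The heavily congested game above has concave utilities, Lipschitz gradients and jointly feasible affine constraints, yet it typically has no GNE. That assertion therefore needs a further hypothesis. Indeed, summing the dual stationarity conditions of the consensus reformulation in [1] gives $\sum_nK_n=0$. This balances the average perceived constraint but does not enforce each $K_n\le0$.

## 5 Conclusion

In large separable capacity games, the freedom to distribute a curtailment through scaling factors does not survive independent Gaussian errors in the coupling constraint, however small they are. With high probability, the only candidate equilibrium puts the whole burden on the most pessimistic player. A principal who wants to select among normalized equilibria thus needs the players to agree on the constraint as well as on the price ratios.

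Theorem 3 is proved for one constraint and Gaussian errors. Its extension to several interacting resources, and to other error distributions, remains open.

## Appendix

### A.1 Proof of Theorem 1

**Lemma 1.** Let Assumption 3 hold, and let $S\subset\mathcal N$ have size $k\ge2$.

(a) For every $T\subset\mathcal N$ of size $k-1$, the matrix $[H_{ST},-\mathbf 1]$ is almost surely invertible.

(b) Let $M\supset S$ have size $p$. The probability that $(Hz)_S$ is a constant vector for some nonzero $z\ge0$ supported on $M$ equals $2^{1-p}\sum_{i=0}^{p-k}\binom{p-1}{i}$.

*Proof.* (a) Take an injection $T\to S$ that fixes $T\cap S$, and compose it with a cyclic permutation of $S$. The resulting injection $\pi$ has no fixed point. Setting $H_{\pi(i)i}=1$ and all other entries to zero gives determinant $\pm1$. The determinant is thus a nonzero polynomial in the off-diagonal entries.

(b) Fix $j\in S$ and put $u_m=(H_{nm}-H_{jm})_{n\in S\setminus\{j\}}\in\mathbb R^{k-1}$ for $m\in M$. The event says that the convex hull of the $u_m$ contains the origin.

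Wendel's theorem [10] concerns $p$ random vectors in $\mathbb R^{k-1}$ whose joint law is invariant under individual sign changes, and any $k-1$ of which are almost surely linearly independent. It states that their convex hull misses the origin with probability $2^{1-p}\sum_{i=0}^{k-2}\binom{p-1}{i}$. The hypotheses hold by Assumption 3 and (a). Taking the complement proves (b). ∎

An NNE with a positive price has $K_n(z)=0$ for all $n$. Then $z\ne0$ and $Hz$ is constant. Lemma 1(b) with $S=M=\mathcal N$ proves (i).

If (ii) fails, some set of $N-h$ players has tight constraints, where $h=\lfloor N/10\rfloor$. By Lemma 1(b) with $M=\mathcal N$, this requires an event of probability at most

$$\binom Nh2^{1-N}\sum_{i\le h}\binom{N-1}{i}\le2^{1-N}\Big(\sum_{i\le h}\binom Ni\Big)^2\le2^{1-0.06N}.$$

The last step uses that the binary entropy of $1/10$ is below $0.47$. ∎

### A.2 Two Gaussian Estimates

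Assumption 4 holds from now on. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set $\bar\Phi=1-\Phi$. Vector norms are Euclidean. For disjoint nonempty sets $T,U\subset\mathcal N$ and independent standard normal variables $g_i$, define

$$\omega(T,U)=\mathbb P\left(\frac{|g_i|}{d_i}\le\frac{|g_0|}{\|d_U\|}\ \text{ for all } i\in T\right).$$

Up to normalization, this is the solid angle of a face of the box $[0,d]$ seen from the origin. The next lemma removes all dependence on $d$.

**Lemma 2 (Sum of angles).** For $M\subset\mathcal N$ and $1\le m<|M|$,

$$\sum_{T\subset M,\ |T|=m}\omega(T,M\setminus T)\le\binom{|M|}{m}^{1/2}.$$

*Proof.* We use the classical device of squaring a Gaussian integral. Let $U=M\setminus T$, and let $g'$ be an independent copy of $g$. Then

$$\omega(T,U)^2\le\mathbb P\left(\frac{g_i^2+g_i'^2}{2d_i^2}\le\frac{g_0^2+g_0'^2}{2\|d_U\|^2}\ \text{ for all } i\in T\right).$$

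The fractions are independent exponential variables, with rates $d_i^2$ and $\sum_{n\in U}d_n^2$. Give each $n\in M$ an independent exponential clock of rate $d_n^2$. The right side is then the probability that the first $m$ clocks to ring are those of $T$. These probabilities sum to one over $T$, and the Cauchy–Schwarz inequality gives the result. ∎

A *corner* consists of a partition $\mathcal N=T\cup\{j\}\cup R\cup E$ with $T$ and $R$ nonempty, together with a choice of $U\in\{R,\ R\cup\{j\}\}$. We write

$$S=T\cup\{j\},\qquad k=|S|,\qquad \ell=|R|,\qquad q=|E|.$$

Let $v$ equal $d$ on $U$ and zero elsewhere. The corner *occurs* if (4) has a solution $z\in[0,d]$ with $z-v$ supported on $T$. Finally, put

$$a(\tau)=\tfrac12e^{-\tau^2/2},\qquad \mathcal I[f]=\int_{\mathbb R}f(\tau)\,d\tau+\sup_{|\tau|\le1}f(\tau).$$

**Lemma 3 (Probability of a corner).** A corner occurs with probability at most $8k^2\,\omega(T,U)\,\mathcal I[a^k\Phi^\ell\bar\Phi^q]$.

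*Proof.* **Step 1: the density of the solution.** The equations $(Hz)_S=t\mathbf 1$ read

$$W\binom{z_T}{t}=-(Hv)_S,\qquad W=[H_{ST},-\mathbf 1].$$

They have a unique solution by Lemma 1(a). The vector $(Hv)_S$ is independent of $W$ and has independent normal coordinates, with variances at least $\|d_R\|^2>0$. We change variables given $W$ and then apply Bayes' formula. The solution $(z_T,t)$ has density

$$\rho(z_T,t)=\mathbb E\big[\,|\det W|\ \big|\ (Hz)_S=t\mathbf 1\big]\prod_{n\in S}\frac{\varphi(t/\sigma_n)}{\sigma_n}.\tag{5}$$

On the right, $z$ and $t$ are fixed, and we use the notation

$$\sigma=\|z\|,\qquad \sigma_n^2=\sigma^2-z_n^2,\qquad \tau=t/\sigma,\qquad y_n=\sigma/\sigma_n\ge1.$$

Let $V$ be the span of $v$ and the $\mathbf e_i$, $i\in T$. Project row $n$ of $H$ on $V\cap z^\perp$, and let $Y_n\in\mathbb R^{k-1}$ be its coordinates in an orthonormal basis. Put $D(Y)=|\det(Y_n-Y_j)_{n\in T}|$.

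Under the conditioning in (5), the differences between rows $n\in T$ and row $j$, projected on $V$, lie in $V\cap z^\perp$. They span the volume $D(Y)$. Their projections on $V\cap v^\perp=\mathbb R^T$ span the volume $|\det W|$. The cosine of the angle between $z$ and $v$ is $\|v\|/\sigma$, so

$$|\det W|=\frac{\|v\|}{\sigma}D(Y).$$

**Step 2: removing the effect of the zero diagonal.** Under the conditioning, the rows remain independent and Gaussian, with covariances at most the identity. Row $n\in S$ has mean $t(z-z_n\mathbf e_n)/\sigma_n^2$. This vector has squared norm $t^2/\sigma_n^2$, and its component along $z$ has length $|\tau|$. The mean $\mu_n$ of $Y_n$ therefore satisfies

$$\|\mu_n\|^2\le\tau^2(y_n^2-1).$$

Let $G=(G_n)_{n\in S}$ consist of independent standard normal vectors in $\mathbb R^{k-1}$, and let $\|D\|_p$ be the $L^p$ norm of $D(G)$. The function $D$ is convex in each argument. By Jensen's inequality, its mean can only increase when we add independent centered Gaussian noise to bring each covariance up to the identity. A change of measure and Hölder's inequality, with exponents $4$ and $4/3$, then give

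$$\mathbb E\big[D(Y)\mid (Hz)_S=t\mathbf 1\big]\le\mathbb E\,D(G+\mu)=\mathbb E\big[D(G)e^{\langle\mu,G\rangle-\|\mu\|^2/2}\big]\le\|D\|_4\,e^{\|\mu\|^2/6}.$$

By Gram–Schmidt orthogonalization, $D(G)^2$ is distributed as $k$ times a product of independent $\chi^2$ variables with $1,\dots,k-1$ degrees of freedom. Hence $\|D\|_4^4/\|D\|_2^4=k(k+1)/2\le k^2$. The interpolation inequality $\|D\|_2\le\|D\|_1^{1/3}\|D\|_4^{2/3}$ then yields $\|D\|_4\le k^{3/2}\|D\|_1$. Substituting in (5), we obtain

$$\rho\le k^{3/2}\rho_0\prod_{n\in S}\psi_n,\qquad \rho_0=\|D\|_1\,\|v\|\,\sigma^{-k-1}\varphi(\tau)^k,\qquad \psi_n=y_ne^{-\tau^2(y_n^2-1)/3}.\tag{6}$$

The function $\rho_0$ is a probability density. Indeed, it is what Step 1 gives when the diagonal of $H$ is also standard normal, since the $Y_n$ are then conditionally standard normal.

In the variables $(z_T,\tau)$, this density is proportional to $(\|v\|^2+\|z_T\|^2)^{-k/2}\varphi(\tau)^k$. Under $\rho_0$, the variable $\tau$ is thus centered normal with variance $1/k$ and is independent of $z_T$. The vector $z_T$ has the multivariate Cauchy law of $\|v\|(g_i/g_0)_{i\in T}$. Consequently,

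$$\mathbb P_{\rho_0}(0\le z_T\le d_T)=2^{1-k}\omega(T,U).\tag{7}$$

**Step 3: the other players.** The rows outside $S$ are independent of the solution. Given the solution, they satisfy (4) with probability

$$\bar\Phi(\tau)^q\prod_{n\in R}\Phi(y_n\tau)=\bar\Phi(\tau)^q\,\Phi(\tau)^\ell\prod_{n\in R}\psi_n,\qquad\text{where }\psi_n:=\frac{\Phi(y_n\tau)}{\Phi(\tau)}\ \text{ for } n\in R.$$

For $n\in R$ we have $\psi_n\le\min(y_n,2)$. This is clear for $\tau<0$. For $\tau\ge0$, it follows from the concavity of $\Phi$ on $\mathbb R_+$ and from $\Phi(0)=1/2$. Thus $\psi_n\le y_n$ for all $n\in S\cup R$.

Let $\theta_n=z_n^2/\sigma^2$, so that $\sum_n\theta_n=1$. If $\theta_n\le1/2$, then $y_n=(1-\theta_n)^{-1/2}\le2^{\theta_n}$. The factors $\psi_n$ of all such players have product at most $2$.

At most one player has $\theta_n>1/2$. If she is in $R$, her factor is at most $2$. If she is in $S$, then $y_n^2>2$, and her factor is at most $y_ne^{-\tau^2y_n^2/6}$. This function is at most $2$ for $|\tau|\ge1$, and its integral in $\tau$ is $\sqrt{6\pi}<4.5$.

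In all cases, for almost every $z_T$ and every continuous $f\ge0$,

$$\int f(\tau)\prod_{n\in S\cup R}\psi_n\,d\tau\le9\,\mathcal I[f].$$

Combining this with (6) and (7) bounds the probability of the corner by

$$k^{3/2}\cdot2^{1-k}\omega(T,U)\cdot9\sqrt{\frac{k}{2\pi}}\ \mathcal I\big[e^{-k\tau^2/2}\Phi^\ell\bar\Phi^q\big].$$

Since $18/\sqrt{2\pi}<8$, the lemma follows. ∎

### A.3 Proof of Theorem 2

Call a partition *bad* if $|S|\ge8|E|+2$.

**Step 1: reduction to corners.** Suppose that a bad partition with $R\ne\emptyset$ is realized. By Lemma 1(a), the equalities in (4) almost surely define a line. The inequalities in (4), together with $0\le z\le d$, cut out a nonempty compact interval of this line.

At an endpoint, some inequality is tight. Either some $j\in S$ has $z_j\in\{0,d_j\}$, or some $j\in R\cup E$ has $(Hz)_j=t$. In the second case we move $j$ to $S$, and the partition remains bad and realized. So either a bad corner occurs, or a bad partition with $R=\emptyset$ is realized.

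A partition with $R=\emptyset$ and $|S|=k\geq 2$ is realized with probability at most $2^{1-k}$, by Lemma 1(b) with $M=S$. If it is bad, then $(5/4)^k5^{-(N-k)}\ge1$, because $(5/4)^8>5$. These partitions contribute at most

$$2\sum_k\binom Nk\Big(\frac58\Big)^k\Big(\frac15\Big)^{N-k}=2\Big(\frac{33}{40}\Big)^N.\tag{8}$$

**Step 2: summing the angles.** Fix $k\ge2$, $\ell\ge1$ and $q\ge0$ with $k+\ell+q=N$. There are $\binom Nq$ choices of $E$. For $U=R$, we choose $j$ first and apply Lemma 2 to $\mathcal N\setminus(E\cup\{j\})$. For $U=R\cup\{j\}$, we apply it to $\mathcal N\setminus E$ and choose $j$ last. The sum over all corners of these sizes satisfies

$$\sum\omega(T,U)\le2N\binom Nq\binom{k+\ell}{k-1}^{1/2}\le2N^{3/2}(q+1)^2\binom{N-2}{q}\binom{k+\ell-2}{k-2}^{1/2}.\tag{9}$$

The second inequality uses

$$\frac{N(N-1)}{(N-q)(N-q-1)}\le(q+1)^2,\qquad \frac{(k+\ell)(k+\ell-1)}{(k-1)(\ell+1)}\le k+\ell\le N.$$

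**Step 3: a pointwise bound.** For independent standard normal $g$ and $g'$,

$$1-4\Phi\bar\Phi=\mathbb P\big(|g|\le|\tau|,\ |g'|\le|\tau|\big)\le\mathbb P\big(g^2+g'^2\le2\tau^2\big)=1-e^{-\tau^2}.$$

Hence $a^2\le\Phi\bar\Phi$. Bounding one term of a binomial expansion by the whole sum gives

$$\binom{k+\ell-2}{k-2}^{1/2}\Big(\frac54a\Big)^{k-2}\Phi^\ell\le\Big(\Phi^2+\frac{25}{16}a^2\Big)^{(k+\ell-2)/2}\le\Big(\Phi+\frac{25}{32}\bar\Phi\Big)^{N-2-q}.$$

In the same way, with $\gamma=1-\frac{25}{32}-\frac15=\frac3{160}$,

$$\binom{N-2}{q}\Big(\frac{\bar\Phi}{5}\Big)^q\Big(\Phi+\frac{25}{32}\bar\Phi\Big)^{N-2-q}\le(1-\gamma\bar\Phi)^{N-2}.$$

By Lemma 3 and (9), some corner of these sizes occurs with probability at most

$$16\,k^2(q+1)^2\Big(\frac45\Big)^{k-2}5^q\cdot N^{3/2}\,\mathcal I\big[a^2(1-\gamma\bar\Phi)^{N-2}\big].\tag{10}$$

**Step 4: conclusion.** Since $5(4/5)^8<1$, the factor in front of $N^{3/2}$ has a finite sum over all $q\ge0$ and $k\ge8q+2$. It remains to bound the last factor of (10). Its supremum term is at most $(1-\gamma\bar\Phi(1))^{N-2}$, which is exponentially small.

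For its integral term, we use $a^2=\frac\pi2\varphi^2$ and substitute $u=\bar\Phi(\tau)$. With $\tau^+=\max(\tau,0)$, the standard bounds $\varphi(\tau)\le(1+\tau^+)\bar\Phi(\tau)$ and $\tau^+\le\sqrt{2\log(1/u)}$ give

$$\int a^2(1-\gamma\bar\Phi)^{N-2}d\tau\le\frac\pi2\int_0^1u\Big(1+\sqrt{2\log(1/u)}\Big)e^{-\gamma(N-2)u}\,du=O\Big(\frac{\sqrt{\log N}}{N^2}\Big).$$

The last estimate follows by rescaling $u$ by $N$. Summing (10) and adding (8) proves the theorem. ∎

### A.4 Proof of Proposition 3

The coordinates of $h=H\mathbf 1$ are independent centered normal variables with variance $N-1$. Let $n'$ index the second largest. With probability tending to one,

$$\sqrt{(N-1)\log N}\le h_{n'}\le N-1.$$

We work on this event. Given $n^*$, $n'$ and $h_{n'}$, the variable $h_{n^*}$ is such a normal variable conditioned to exceed $h_{n'}$. Its hazard rate at $s\geq h_{n'}$ is at least $s/(N-1)$. So $h_{n^*}-h_{n'}\le1$ with conditional probability at least $1-\exp\big(-\sqrt{\log N/(N-1)}\big)$.

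Given $h$, the entry $H_{n'n^*}$ is normal with mean $h_{n'}/(N-1)\le1$ and variance $(N-2)/(N-1)$. It is below $-1$ with probability bounded away from zero.

These events thus hold together with probability at least $c_0\sqrt{\log N/N}$. When they do, take any $\varepsilon>0$ and $b=N-1+\varepsilon h_{n^*}$, so that $\Delta=1=d_{n^*}$. At $z=\mathbf 1-\mathbf e_{n^*}$,

$$K_{n'}(z)=\varepsilon\,(h_{n'}-H_{n'n^*}-h_{n^*})>0.$$

The vector in Theorem 3(i) is therefore not a GNE load vector. ∎
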